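# Weighted Sparse Replay for Minimax-Optimal Reinforcement Learning under Linear Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Bellman completeness asks only that the Bellman backup of a linear action-value function be linear. For returns in $[0,1]$, the best known regret under this condition is $\tilde O(dH\sqrt K)$, where $d$ is the dimension, $H$ the horizon and $K$ the number of episodes. This is a factor $\sqrt H$ above the lower bound, and the algorithms that attain it store every transition. Optimal rates and small memory have been obtained for linear MDPs, but by arguments that need linear backups of nonlinear functions. We introduce *Weighted Sparse Replay* (WSR), which removes both limitations under completeness alone. WSR adds one reference temporal-difference error per transition to a running sum and corrects this sum with a small random buffer. Its confidence sets adapt to the noise without predicting any conditional variance. The resulting algorithm has regret $\tilde O(d\sqrt{HK}+d^2H^2)$ against adversarial initial states, which is minimax optimal up to logarithms for $K\ge d^2H^3$. It stores only $\tilde O(d^2H^3)$ transitions. The guarantee also adapts to the variance of the optimal value function and tolerates inherent Bellman error. Like earlier algorithms for this general setting, ours is not computationally efficient.

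## 1 Introduction

Linear function approximation is the basic model for reinforcement learning in large state spaces. Much of its theory concerns *linear MDPs*, in which the backup of every bounded function is linear in known features (Jin et al., 2020). A strictly weaker condition is *linear Bellman completeness*, which requires this only of the value functions that the linear class itself produces (Zanette et al., 2020). It is the condition under which each regression in fitted value iteration is well specified.

In tabular problems, one algorithm can have optimal regret and memory that does not grow with its experience (Zhang et al., 2020). For linear MDPs, the two properties have been reached separately. Agarwal et al. (2023) and He et al. (2023) match the lower bound of Zhou et al. (2021) while storing all data. Zanette and Wainwright (2022) use memory logarithmic in $K$, with suboptimal regret and i.i.d. initial states. George John et al. (2024) allow adversarial initial states, and obtain regret of order $K^{1-\alpha/2}$ with memory of order $K^\alpha$.

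To our knowledge, neither property was known under Bellman completeness. The best regret is that of `ELEANOR` (Zanette et al., 2020), later matched by Jin et al. (2021) and Qiao et al. (2023). These methods pay for the worst-case noise at every step, although the variances of the optimal value along an episode sum to $O(1)$ in expectation. The usual remedy is to predict each variance from the features, which completeness does not permit. These methods also recompute all past regression targets for each candidate parameter, so they keep the entire history.

We resolve both questions with one estimator. Our algorithm maximizes over the surviving parameters at every state it visits. As a result, these parameters nearly agree on most transitions, and their total disagreement is at most a constant times the regret bound. One reference value per transition therefore serves all of them, up to a correction that a small sample can estimate.

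**Contributions.**

- First, we prove a confidence bound for WSR that holds for all surviving parameters at once (Lemma 1). A matching potential inequality (Lemma 2) shows that its widths sum to about $d$ times the square root of the total squared error. Uniformity over exponentially many targets thus costs no additional $\sqrt d$.
- Second, we determine the minimax regret under linear Bellman completeness, up to logarithms, for $K\ge d^2H^3$ (Theorem 1 and Corollary 1). Up to logarithms, our bound is no worse than that of `ELEANOR` for any $K$. Its lower-order term is smaller than those of the optimal algorithms in Table 1, although these assume a linear MDP.
- Third, we attain this regret with memory polylogarithmic in $K$ and $\tilde O(dH)$ policy changes. The initial states may be chosen by an adversary who sees the whole past, including the buffer.

**Table 1.** Regret and memory, up to logarithms, for returns in $[0,1]$. Bounds originally stated for per-step rewards in $[0,1]$ are divided by $H$. The first three algorithms run in polynomial time and the next two do not.

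| ALGORITHM | MODEL | REGRET | MEMORY |
|---|---|---|---|
| `LSVI-UCB++` (He et al., 2023) | linear MDP | $d\sqrt{HK}+d^7H^7$ | $HK$ transitions |
| `VOQL` (Agarwal et al., 2023) | linear MDP | $d\sqrt{HK}+d^6H^5$ | $HK$ transitions |
| `S⁴Q` (Zanette and Wainwright, 2022) | linear MDP, i.i.d. starts | $d^{3/2}H^2\sqrt K$ | $d^3H^2$ numbers |
| `ELEANOR` (Zanette et al., 2020) | Bellman complete | $dH\sqrt K$ | $HK$ transitions |
| `WSR-UCB` (**Ours**) | Bellman complete | $d\sqrt{HK}+d^2H^2$ | $d^2H^3$ transitions, $d^3H$ numbers |
| Lower bound (Zhou et al., 2021) | linear MDP | $d\sqrt{HK}$ | any |

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|x\|_M^2=x^\top Mx$ for $M\succeq0$. The identity matrix is $\mathbb I$. A *power of two* is a number $2^j$ with $j\in\mathbb Z$. The symbol $\tilde O$ hides powers of the logarithm $\ell$ defined in (2).

## 2 Background

We begin with the model. We then recall the standard confidence sets for it, and explain why the refinements developed for linear MDPs do not carry over.

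### 2.1 Problem Formulation

The MDP has a measurable state space, a finite action set $\mathcal A$ and horizon $H$. Episode $k\in[K]$ starts from a state $s_{k,1}$ that may depend on the whole past. At step $h$ the learner plays $a_{k,h}$. It then observes a reward and a next state $(r_{k,h},s_{k,h+1})$ drawn from an unknown kernel $P_h(\cdot\mid s_{k,h},a_{k,h})$. Let $V^\pi_h$ be the value of a policy $\pi$, and let $V_h^*,Q_h^*$ be the optimal values. If $\pi_k$ is the policy of episode $k$, the regret is
$$\mathrm{Reg}_K=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(s_{k,1}).$$

The learner knows features $\phi_h(s,a)\in\mathbb R^d$ and nonempty sets $\Theta_h\subset\mathbb R^d$. For $\theta=(\theta_1,\dots,\theta_H)\in\Theta=\prod_h\Theta_h$, define
$$Q_{h,\theta}(s,a)=\langle\phi_h(s,a),\theta_h\rangle,\qquad V_{h,\theta}(s)=\max_aQ_{h,\theta}(s,a),\qquad V_{H+1,\theta}=0.$$
The *Bellman residual* of $\theta$ is
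$$\mathcal E_{h,\theta}(s,a)=\mathbb E_{(r,s')\sim P_h(\cdot\mid s,a)}\big[r+V_{h+1,\theta}(s')\big]-Q_{h,\theta}(s,a).$$

**Assumption 1.** Rewards are nonnegative. From any state and step, and under any policy, the remaining rewards sum to at most $1$ almost surely. There is $R\ge1$ such that $\|\phi_h\|_2\le1$, $\|\theta_h\|_2\le R$ and $|Q_{h,\theta}|\le1$ for all $h$ and $\theta\in\Theta$.

**Assumption 2.** There is a known $\varepsilon\ge0$ such that, for every $h$ and $\theta\in\Theta$, some $\theta'_h\in\Theta_h$ satisfies
$$\sup_{s,a}\Big|\mathbb E_{(r,s')\sim P_h(\cdot\mid s,a)}\big[r+V_{h+1,\theta}(s')\big]-\langle\phi_h(s,a),\theta_h'\rangle\Big|\le\varepsilon .$$

The number $\varepsilon$ bounds the *inherent Bellman error*, and linear Bellman completeness is the case $\varepsilon=0$. A linear MDP with the usual normalization satisfies both assumptions with $\varepsilon=0$ once its rewards are divided by $H$. To see this, take
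$$\Theta_h=\Big\{v:\ \|v\|_2\le2\sqrt d,\ \sup_{s,a}|\langle\phi_h(s,a),v\rangle|\le (H-h+1)/H\Big\}.$$

We replace each $\Theta_h$ by a maximal $1/(KH)$-separated subset. This raises $\varepsilon$ by at most $1/(KH)$, which affects only the constant in Theorem 1. From now on, therefore, $|\Theta_h|\le(3RKH)^d$. Applying Assumption 2 backwards from step $H$ gives a parameter $\theta^\circ\in\Theta$ such that, for all $h$,
$$|\mathcal E_{h,\theta^\circ}|\le\varepsilon,\qquad |Q_{h,\theta^\circ}-Q_h^*|\le H\varepsilon,\qquad |V_{h,\theta^\circ}-V_h^*|\le H\varepsilon. \tag{1}$$

By *memory* we mean the transitions and numbers that the learner retains between steps. The features and the sets $\Theta_h$ are fixed in advance and accessed as subroutines.

### 2.2 Least-Squares Confidence Sets

**Moving targets.** For each candidate $\theta$, `ELEANOR` regresses the targets $r_{t,h}+V_{h+1,\theta}(s_{t,h+1})$ on the features. It keeps $\theta$ if every $\theta_h$ lies within $\tilde O(\sqrt d)$ of the corresponding solution, in the norm of the design matrix. It then follows the single surviving parameter with the largest value at the initial state. The targets are nonlinear in $\theta$, so they are recomputed from the stored next states.

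**Regret guarantees.** The resulting regret is $\tilde O(dH\sqrt K+\sqrt d\,H\varepsilon K)$. The model of Zanette et al. (2020) allows noise of unit scale at each of the $H$ steps, and they show that their rate is tight there. For bounded returns, the known lower bound is only $\Omega(d\sqrt{HK})$.

### 2.3 Variance Weighting in Linear MDPs

The optimal algorithms for linear MDPs weight each sample by the inverse of a predicted variance. The prediction comes from regressing a squared value function on the features.

This fails under completeness, even for $d=1$ and $H=2$. Let the states of step 2 be $z\in\{0,\frac12,1\}$, with feature $z$ and reward $z$. At step 1, take two actions, both with feature $1$ and reward $0$. The first leads to $z=\frac12$, and the second leads to $z\in\{0,1\}$ with equal probability. The backup of $z\mapsto\theta z$ equals $\theta/2$ for both actions, so the model is complete. Yet the actions have the same feature and variances $0$ and $\frac14$.

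The small-memory exploration algorithms cited above meet a related obstacle. They regress on value functions that contain bonuses, and completeness does not guarantee linear backups of such functions.

## 3 A Sparse-Replay Treatment

Fix a failure probability $\delta\in(0,1)$ and set
$$n_0=\frac{4RKH}{\delta},\qquad \ell=\lceil6\log_2n_0\rceil\ge12,\qquad L=d\ell,\qquad m=2^{30}H^2L^2\ell. \tag{2}$$
We have not optimized the constants. The learner maintains nonempty sets $\Theta=\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$, where $\mathcal C_t$ is fixed before episode $t$. The following construction runs separately for each step $h$. We omit the index $h$ when it is fixed, and write $\phi_t=\phi_h(s_{t,h},a_{t,h})$.

**Weights.** Let $\Lambda_1=R^{-2}\mathbb I$. Let $w_t$ be the largest power of two satisfying $w_t\|\phi_t\|_{\Lambda_t^{-1}}\le1$ and $w_t\le K/d$. Put
$$x_t=w_t\phi_t,\qquad \Lambda_{t+1}=\Lambda_t+w_t\phi_t\phi_t^\top. \tag{3}$$
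Thus $\|x_t\|_{\Lambda_t^{-1}}\le1$, and the weights use no information about the noise.

**WSR estimator.** The temporal-difference error of $\theta$ on transition $t$ is
$$e_t(\theta)=r_{t,h}+V_{h+1,\theta}(s_{t,h+1})-Q_{h,\theta}(s_{t,h},a_{t,h})\in[-2,3].$$
Define a reference value, a disagreement and a running scale by
$$y_t=\min_{\theta\in\mathcal C_t}e_t(\theta),\qquad \zeta_t=\max_{\theta\in\mathcal C_t}e_t(\theta)-y_t\in[0,4],\qquad U_t=1+\frac1m\sum_{i<t}\zeta_i. \tag{4}$$
Let $p_t\le1$ be the smallest power of two that is at least $\zeta_t/(4U_t)$, with $p_t=0$ if $\zeta_t=0$. The learner draws a fresh coin $I_t\sim\mathrm{Bernoulli}(p_t)$ and stores the transition if $I_t=1$. With the convention $0/0=0$, put
$$\hat e_t(\theta)=y_t+\frac{I_t}{p_t}\big(e_t(\theta)-y_t\big),\qquad q_t=\max\Big\{y_t^2,\ \Big(y_t+\frac{I_t\zeta_t}{p_t}\Big)^2\Big\}.$$
For $\theta\in\mathcal C_t$, the mean of $\hat e_t(\theta)$ over the coin is $e_t(\theta)$. Since $\zeta_t/p_t\le4U_t$, every such $\theta$ also satisfies
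$$\hat e_t(\theta)^2\le q_t\le\min\big\{49U_t^2,\ 2y_t^2+32I_tU_t^2\big\}. \tag{5}$$
The WSR statistic is
$$\hat G_k(\theta)=\sum_{t<k}x_t\hat e_t(\theta)=\underbrace{\sum_{t<k}x_ty_t}_{g_k}+\sum_{t<k:\,I_t=1}\frac{x_t}{p_t}\big(e_t(\theta)-y_t\big). \tag{6}$$
It can be evaluated at any $\theta$ from the vector $g_k$ and the buffer.

*Remark 1.* Weights inversely proportional to the uncertainty appear in He et al. (2022), and related weights handle unknown variances in Zhao et al. (2023). The update (3) is an online analogue of $\ell_1$ Lewis weights (Cohen and Peng, 2015) and of the normalization used for private regression by Chen et al. (2025).

*Remark 2.* The form of (6) is that of the difference estimator in survey sampling (Cassel et al., 1976). Prioritized replay (Schaul et al., 2016) samples by the size of the error, whereas we sample by the disagreement about it. Kong et al. (2021) subsample by sensitivity to build bonuses, while their regression uses all the data.

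**Confidence bounds for WSR.** Define
$$N_k=\sum_{t<k}q_tx_tx_t^\top,\qquad \beta_k=147LU_k+\frac{\varepsilon K}{\sqrt d},\qquad \Gamma_k=49LN_k+\beta_k^2\Lambda_k. \tag{7}$$
We impose a new test only when a determinant doubles (Abbasi-Yadkori et al., 2011; Qiao et al., 2023). Let $\tau(1)=1$. Set $\tau(k+1)=k+1$ if $\det\Lambda_{k+1}>2\det\Lambda_{\tau(k)}$, and $\tau(k+1)=\tau(k)$ otherwise. Restoring the step index, let
$$\mathcal C_{k+1}=\Big\{\theta\in\mathcal C_k:\ \|\hat G_{k+1,h}(\theta)\|_{\Gamma_{k+1,h}^{-1}}\le2\ \text{ for all $h$ with }\tau_h(k+1)=k+1\Big\}. \tag{8}$$
If this set is empty, we keep $\mathcal C_{k+1}=\mathcal C_k$.

**Lemma 1.** *With probability at least $1-\delta/4$, for every $k\in[K]$ we have $\theta^\circ\in\mathcal C_k$ and*
$$|\mathcal E_{h,\theta}(s,a)|\le b_{k,h}(s,a)\qquad\text{for all }\theta\in\mathcal C_k\text{ and all }h,s,a,$$
*where, with $\tau=\tau_h(k)$,*
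$$b_{k,h}(s,a)=\min\Big\{3,\ 5\big\|\Lambda_{\tau,h}^{-1}\phi_h(s,a)\big\|_{\Gamma_{\tau,h}}+\varepsilon\Big\}.$$

The width involves the sandwich covariance $\Lambda^{-1}N\Lambda^{-1}$ (White, 1980), which records the directions in which large errors occurred. Replacing it by a multiple of $\Lambda^{-1}$ would cost a factor $\sqrt L$ in the next bound.

**Lemma 2.** *For each $h$, on every sample path,*
$$\sum_{k=1}^Kb_{k,h}(s_{k,h},a_{k,h})\le70L\sqrt{\sum_{k=1}^Kq_{k,h}}+2206L^2U_{K+1,h}+16\ell\sqrt d\,\varepsilon K .$$

Both lemmas are proved in Appendix C.

### 3.1 Proof Sketch of Lemma 1

Take $\theta_h'$ from Assumption 2 and let $\Delta=\theta_h'-\theta_h$. Then $\mathcal E_{h,\theta}(s_{t,h},a_{t,h})=\langle\phi_t,\Delta\rangle+\xi_t$ with $|\xi_t|\le\varepsilon$. Consequently,
$$\Lambda_k\Delta=\hat G_k(\theta)-S_k(\theta)-\sum_{t<k}x_t\xi_t+R^{-2}\Delta, \tag{9}$$
where
$$S_k(\theta)=\sum_{t<k}x_t\big(\hat e_t(\theta)-\mathcal E_{h,\theta}(s_{t,h},a_{t,h})\big).$$
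The test (8) controls the first term of (9). The last two terms come from approximation and regularization, and they are bounded deterministically. The *noise part* $S_k(\theta)$ contains the randomness of both the transitions and the coins.

**Lemma 3.** *With probability at least $1-\delta/4$, we have $\|S_{k,h}(\theta)\|_{\Gamma_{k,h}^{-1}}\le1$ for all $h\in[H]$, $2\le k\le K+1$ and $\theta\in\mathcal C_{k-1}$.*

Appendix B proves this lemma. It gives $\|\Lambda_\tau\Delta\|_{\Gamma_\tau^{-1}}\le5$ at each test time $\tau$, and Lemma 1 follows by Cauchy–Schwarz.

## 4 Algorithm

### 4.1 Optimism at Every State

In episode $k$, `WSR-UCB` follows the policy
$$\pi_{k,h}(s)\in\arg\max_{a\in\mathcal A}\ \max_{\theta\in\mathcal C_k}Q_{h,\theta}(s,a), \tag{10}$$
with ties broken in a fixed order. The maximizing parameter may change from one state to the next. We never regress on the upper envelope in (10), so its backup need not be linear.

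> **Algorithm 1: `WSR-UCB`**
>
> **Input:** $K,\delta,\varepsilon,R$, the features and the finite sets $\Theta_h$.
>
> **Initialize:** $\mathcal C_1=\Theta$. For each $h$, set $\Lambda=R^{-2}\mathbb I$, $N=0$, $g=0$, $U=1$, and start an empty buffer.
>
> **For** $k=1,\dots,K$:
> 1. Receive $s_{k,1}$ and **play** the policy (10).
> 2. For each $h$, compute $w_k,y_k,\zeta_k,p_k$ and draw $I_k$. If $I_k=1$, **store** the transition with $y_k$ and $w_k/p_k$.
> 3. For each $h$, **update** $\Lambda,U,g,N$ by (3), (4), (6) and (7).
> 4. For each $h$ with $\tau_h(k+1)=k+1$, **record** $(\Lambda,U,g,N)$ and the current buffer length. These records represent $\mathcal C_{k+1}$ through (8).

Under (10), every surviving parameter approximately evaluates the policy being played. To state this, let
$$W_{k,h}(s)=\mathbb E^{\pi_k}\Big[\sum_{j=h}^Hb_{k,j}(s_j,a_j)\ \Big|\ s_h=s\Big],\qquad W_{k,H+1}=0.$$

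**Lemma 4.** *Suppose the conclusion of Lemma 1 holds in episode $k$. Then, for all $\theta\in\mathcal C_k$ and all $h,s$,*
$$\big|Q_{h,\theta}(s,\pi_{k,h}(s))-V_h^{\pi_k}(s)\big|\le W_{k,h}(s),\qquad \big|V_{h,\theta}(s)-V_h^{\pi_k}(s)\big|\le W_{k,h}(s).$$

Applied to $\theta^\circ$, the lemma bounds the regret. Applied to all of $\mathcal C_k$, it bounds the disagreements $\zeta_{k,h}$, and hence the error caused by discarding data. Our choice of $m$ makes the cost of this error a small fraction of the regret bound, so it can be absorbed.

### 4.2 Regret and Memory

Let $\mathbb V_K$ be the total conditional variance of the optimal value along the observed trajectories:
$$\mathbb V_K=\sum_{k=1}^K\sum_{h=1}^H\operatorname{Var}_{(r,s')\sim P_h(\cdot\mid s_{k,h},a_{k,h})}\big[r+V^*_{h+1}(s')\big].$$

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, the following statements hold together with probability at least $1-\delta$.*

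1. *The regret of Algorithm 1 satisfies*
$$\mathrm{Reg}_K\le C\Big(d\ell\sqrt{H\,\mathbb V_K}+d^2H^2\ell^3+\ell\sqrt d\,H\varepsilon K\Big).$$
2. *The total variance satisfies $\mathbb V_K\le4\sum_kV_1^*(s_{k,1})+H\ell\le4K+H\ell$.*
3. *The algorithm stores at most $Cd^2H^3\ell^4$ transitions, each with two scalars, and at most $Cd^3H\ell$ further numbers. It changes its policy at most $dH\ell$ times.*

The proof is in Appendix D. We compare the theorem with the following lower bound of Zhou et al. (2021). For $d$ and $H$ above absolute constants, and $K$ at least a constant multiple of $d^2H$, every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some linear MDP with per-step rewards in $[0,1]$. Dividing the rewards by $H$ places these instances in our model with $R=2\sqrt d$.

**Corollary 1.** *Let $\varepsilon=0$ and $2\sqrt d\le R\le\mathrm{poly}(d,H,K)$. For $d$ and $H$ above absolute constants and $K\ge d^2H^3$, the minimax expected regret under Assumptions 1 and 2 is $\tilde\Theta(d\sqrt{HK})$. Algorithm 1 attains this rate, and with probability at least $1-1/K$ its memory is $\mathrm{poly}(d,H,\log K)$.*

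Since $\mathrm{Reg}_K\le K$ and $\min\{K,d^2H^2\}\le dH\sqrt K$, Theorem 1 also implies the bound of `ELEANOR` for every $K$, up to logarithms. For $\varepsilon=0$, its first two parts give the first-order bound
$$\tilde O\Big(d\sqrt{H\textstyle\sum_kV_1^*(s_{k,1})}+d^2H^2\Big).$$
Wagenmaker et al. (2022) obtained a bound of this type for linear MDPs, with $d^{3/2}$ in the leading term.

*Remark 3.* The memory bound does not rely on numbers of unlimited precision. A stored transition can be represented by its reward and $|\mathcal A|+1$ feature vectors. Suppose that features, rewards, parameters and $R^{-2}$ are $b$-bit fixed-point numbers, and store $mU$ in place of $U$. The weights and nonzero probabilities are powers of two, so each stored number has $O(b+\ell+\log d)$ bits. The optimizations in (4) and (10) can be done by scanning $\Theta$ with a counter of $O(dH\ell)$ bits. This scan takes exponential time.

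## 5 Conclusion

For $K\ge d^2H^3$, linear Bellman completeness has the same minimax regret as the linear MDP model, up to logarithms. This regret is attainable with a replay buffer whose size is polylogarithmic in $K$. The proof uses no prediction of variances and no backup of a function outside the linear class.

We do not know whether the additive term $d^2H^2$ is necessary, or what the smallest sufficient memory is. Our result also does not provide a polynomial-time algorithm. Efficient methods are known under completeness for a constant number of actions (Golowich and Moitra, 2024) and for deterministic dynamics (Wu et al., 2025). These are natural cases in which to seek the present guarantees efficiently.

---

# Supplementary Material

## A AUXILIARY PROPOSITIONS

We use the inequality of Ville (1939): a nonnegative supermartingale that starts at $1$ ever exceeds $c>0$ with probability at most $1/c$. The three propositions below are standard.

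**Proposition A.1 (Sums and conditional means).** *Let $(\mathcal G_t)$ be a filtration. For $t\in[n]$, let $X_t\in[0,c]$ be $\mathcal G_{t+1}$-measurable and let $\mu_t=\mathbb E[X_t\mid\mathcal G_t]$. Each of the following holds with probability at least $1-e^{-\ell}$:*
$$\sum_tX_t\le2\sum_t\mu_t+c\ell,\qquad\qquad \sum_t\mu_t\le2\sum_tX_t+2c\ell .$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp\big(\sum_{t\le k}(X_t-2\mu_t)/c\big)$ and $\exp\big(\sum_{t\le k}(\mu_t/2-X_t)/c\big)$ are supermartingales. Apply Ville's inequality to each. ∎

**Proposition A.2 (Determinant doubling).** *If $0\prec\Lambda\preceq\Lambda'$ and $\det\Lambda'\le2\det\Lambda$, then*
$$\Lambda'\preceq2\Lambda\qquad\text{and}\qquad\Lambda^{-1}(\Lambda'-\Lambda)\Lambda^{-1}\preceq2\big(\Lambda^{-1}-(\Lambda')^{-1}\big).$$

*Proof.* Write $\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}=\mathbb I+M$ with $M\succeq0$. Since $\det(\mathbb I+M)\le2$, every eigenvalue $z$ of $M$ lies in $[0,1]$. This gives the first claim. It also gives $z\le2(1-(1+z)^{-1})$, so $M\preceq2(\mathbb I-(\mathbb I+M)^{-1})$. Multiplying by $\Lambda^{-1/2}$ on both sides gives the second claim. ∎

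**Proposition A.3 (Total variance; cf. Azar et al., 2017).** *For every policy and initial state $s_1$,*
$$\mathbb E\sum_{h=1}^H\operatorname{Var}\big[r_h+V^*_{h+1}(s_{h+1})\mid s_h,a_h\big]\le2V_1^*(s_1).$$

*Proof.* Abbreviate $v_h=V_h^*(s_h)$ and $u_h=Q_h^*(s_h,a_h)$. Assumption 1 gives $0\le u_h\le v_h\le1$ and $0\le r_h+v_{h+1}\le1$ almost surely. The left side equals $\mathbb E\sum_h[(r_h+v_{h+1})^2-u_h^2]$, and
$$(r_h+v_{h+1})^2-u_h^2\le2r_h+(v_{h+1}^2-v_h^2)+2(v_h-u_h).$$
The middle terms sum to $-v_1^2\le0$. Also $\mathbb E[r_h+v_h-u_h]=\mathbb E[v_h-v_{h+1}]$, and these expectations sum to $v_1$. ∎

## B CONCENTRATION OF THE WSR STATISTIC

We apply a scalar empirical-variance inequality along a net of directions, an approach also used by Zhang et al. (2021).

*Proof of Lemma 3.* Fix $h$. Let $\mathcal F_t$ contain everything observed or drawn up to and including the choice of $a_{t,h}$. Then $\mathcal C_t$, $x_t$ and $U_t$ are $\mathcal F_t$-measurable, and $\hat e_t(\theta)$ is $\mathcal F_{t+1}$-measurable.

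Let $\mathcal U$ be a Euclidean $1/(128K^3)$-net of the ball of radius $R/21$, with
$$|\mathcal U|\le(1+256RK^3/21)^d\le n_0^{3d}.$$
The quantities $\hat e_t(\theta)$ and $\mathcal E_{h,\theta}$ depend on $\theta$ only through the pair $(\theta_h,\theta_{h+1})$, or through $\theta_H$ alone if $h=H$. There are at most $n_0^{2d}$ such pairs.

Fix a pair and a vector $u\in\mathcal U$. Let $J_t$ be the indicator of the event that the pair occurs in some element of $\mathcal C_t$ and $14U_t|\langle u,x_t\rangle|\le1$. This event belongs to $\mathcal F_t$. Put
$$X_t=J_t\langle u,x_t\rangle\,\hat e_t(\theta).$$
By (5), $|X_t|\le\frac12$. Averaging first over the coin and then over the transition gives
$$\mathbb E[X_t\mid\mathcal F_t]=J_t\langle u,x_t\rangle\,\mathcal E_{h,\theta}(s_{t,h},a_{t,h}).$$

For $|z|\le\frac12$ we have $e^{z-z^2}\le1+z$ (Cesa-Bianchi et al., 2007). Therefore
$$\mathbb E\big[e^{X_t-X_t^2}\mid\mathcal F_t\big]\le1+\mathbb E[X_t\mid\mathcal F_t]\le e^{\mathbb E[X_t\mid\mathcal F_t]}.$$
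By Ville's inequality, with probability at least $1-e^{-L}$,
$$\sum_{t<k}\big(X_t-\mathbb E[X_t\mid\mathcal F_t]\big)\le\sum_{t<k}X_t^2+L\qquad\text{for all }k. \tag{B.1}$$
We take a union bound over steps, pairs and net points. Since $e^{-L}\le n_0^{-6d}$, the total failure probability is at most $Hn_0^{-d}\le\delta/4$.

Assume that (B.1) holds in all these cases. Fix $k$ and $\theta\in\mathcal C_{k-1}$, and write $S=S_k(\theta)$. We may assume $S\ne0$. Define
$$\Gamma'=N_k/L+(21U_k)^2\Lambda_k .$$
We have $U_k\le2K$, $\|x_t\|_2\le K$ and $\Lambda_k\preceq2K^2\mathbb I$. Together with (5), this gives
$$(21/R)^2\,\mathbb I\preceq\Gamma'\preceq(196K^5+3528K^4)\,\mathbb I\preceq(64K^3)^2\,\mathbb I .$$

Choose $v$ with $\|v\|_{\Gamma'}=1$ and $\langle v,S\rangle=\|S\|_{(\Gamma')^{-1}}$. Then $\|v\|_2\le R/21$, so some $u\in\mathcal U$ satisfies $\|u-v\|_{\Gamma'}\le\frac12$. It follows that
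$$\langle u,S\rangle\ge\tfrac12\|S\|_{(\Gamma')^{-1}},\qquad\|u\|_{\Gamma'}\le\tfrac32 .$$
For every $t<k$,
$$|\langle u,x_t\rangle|\le\|u\|_{\Lambda_t}\|x_t\|_{\Lambda_t^{-1}}\le\|u\|_{\Lambda_k}\le\frac{3/2}{21U_k}\le\frac1{14U_t}.$$
Also $\theta\in\mathcal C_t$, because the sets are nested. Hence $J_t=1$ for all $t<k$, and (B.1) and (5) give
$$\langle u,S\rangle\le\|u\|_{N_k}^2+L\le\tfrac94L+L.$$
Thus $\|S\|_{(\Gamma')^{-1}}\le7L$. Finally, $\Gamma_k\succeq49L^2\,\Gamma'$ by (7), so $\|S\|_{\Gamma_k^{-1}}\le1$. ∎

## C CONFIDENCE BOUNDS AND THEIR SUM

*Proof of Lemma 1.* Let $|\xi_t|\le\varepsilon$ for all $t$. For any $v$, Cauchy–Schwarz and $w_t\le K/d$ give
$$\Big\langle v,\sum_{t<k}x_t\xi_t\Big\rangle\le\varepsilon\sqrt{\sum_{t<k}w_t}\ \sqrt{\sum_{t<k}w_t\langle v,\phi_t\rangle^2}\le\frac{\varepsilon K}{\sqrt d}\|v\|_{\Lambda_k}\le\|v\|_{\Gamma_k}.$$
In other words,
$$\Big\|\sum_{t<k}x_t\xi_t\Big\|_{\Gamma_k^{-1}}\le1. \tag{C.1}$$

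Work on the event of Lemma 3, and suppose $\theta^\circ\in\mathcal C_{k-1}$. At each step $h$,
$$\hat G_k(\theta^\circ)=S_k(\theta^\circ)+\sum_{t<k}x_t\,\mathcal E_{h,\theta^\circ}(s_{t,h},a_{t,h}).$$
Lemma 3, (1) and (C.1) show that $\|\hat G_k(\theta^\circ)\|_{\Gamma_k^{-1}}\le2$. By induction, $\theta^\circ$ passes every test. In particular, the set in (8) is never empty, so every test is imposed.

Now fix $k$, $h$ and $\theta\in\mathcal C_k$, and let $\tau=\tau_h(k)$. If $\tau>1$, then $\theta$ lies in $\mathcal C_{\tau-1}$ and passes the test at time $\tau$. Hence
$$\|\hat G_\tau(\theta)\|_{\Gamma_\tau^{-1}}\le2,\qquad\|S_\tau(\theta)\|_{\Gamma_\tau^{-1}}\le1 .$$
If $\tau=1$, both vectors vanish. Moreover, $\|\Delta\|_2\le2R$ and $\Gamma_\tau\succeq\beta_\tau^2R^{-2}\mathbb I$, so $\|R^{-2}\Delta\|_{\Gamma_\tau^{-1}}\le2/\beta_\tau\le1$. Substituting these bounds and (C.1) into (9) yields $\|\Lambda_\tau\Delta\|_{\Gamma_\tau^{-1}}\le5$. For any $\phi=\phi_h(s,a)$, therefore,
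$$|\mathcal E_{h,\theta}(s,a)|\le\big|\langle\Lambda_\tau^{-1}\phi,\Lambda_\tau\Delta\rangle\big|+\varepsilon\le5\|\Lambda_\tau^{-1}\phi\|_{\Gamma_\tau}+\varepsilon .$$
The bound $|\mathcal E_{h,\theta}|\le3$ follows from Assumption 1. ∎

The next proof combines the log-determinant potential with a telescoping sum of inverse matrices. Related trace potentials appear in Carpentier et al. (2020).

*Proof of Lemma 2.* Since $\Lambda_{K+1}\preceq(R^{-2}+K^2)\mathbb I$,
$$\log_2\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\le d\log_2(1+R^2K^2)\le\frac L3. \tag{C.2}$$
Call episode $k$ *regular* if $\tau(k+1)=\tau(k)$, and let $\mathcal R$ be the set of regular episodes. By (C.2), at most $L/3$ episodes are not regular. Together they contribute at most $L$ to the sum. For every episode, (7) gives
$$b_{k,h}(s_{k,h},a_{k,h})\le35\sqrt L\,\big\|\Lambda_{\tau(k)}^{-1}\phi_k\big\|_{N_{\tau(k)}}+5\beta_{K+1}\|\phi_k\|_{\Lambda_{\tau(k)}^{-1}}+\varepsilon. \tag{C.3}$$

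*The reciprocal weights.* Put $z_k=w_k\|\phi_k\|^2_{\Lambda_k^{-1}}$, so that $1+z_k=\det\Lambda_{k+1}/\det\Lambda_k$. For $k\in\mathcal R$ we have $z_k\le1$, and hence $z_k\le\log_2(1+z_k)$. By (C.2), $\sum_{k\in\mathcal R}z_k\le L/3$.

By the maximality of $w_k$, either $w_k\|\phi_k\|_{\Lambda_k^{-1}}>\frac12$ or $w_k>K/(2d)$. In both cases, $1/w_k\le4z_k+2d/K$. Therefore
$$\sum_{k\in\mathcal R}\frac1{w_k}\le\frac{4L}3+2d\le2L. \tag{C.4}$$
Proposition A.2 gives $\|\phi_k\|_{\Lambda_{\tau(k)}^{-1}}\le\sqrt2\,\|\phi_k\|_{\Lambda_k^{-1}}\le\sqrt2/w_k$, so
$$\sum_{k\in\mathcal R}\|\phi_k\|_{\Lambda_{\tau(k)}^{-1}}\le3L. \tag{C.5}$$

*The sandwich term.* Split $[K]$ into the maximal intervals $[\tau,\tau')$ on which $\tau(\cdot)$ is constant. In each interval, every episode except possibly the last is regular. Let
$$\Lambda'=\Lambda_\tau+\sum_{k\in\mathcal R\cap[\tau,\tau')}w_k\phi_k\phi_k^\top.$$
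Then $\Lambda'\preceq\Lambda_{\tau'}$ and $\det\Lambda'\le2\det\Lambda_\tau$. By Proposition A.2,
$$\begin{aligned}
\sum_{k\in\mathcal R\cap[\tau,\tau')}w_k\|\Lambda_\tau^{-1}\phi_k\|_{N_\tau}^2
&=\operatorname{Tr}\big(N_\tau\Lambda_\tau^{-1}(\Lambda'-\Lambda_\tau)\Lambda_\tau^{-1}\big)\\
&\le2\sum_{t<\tau}q_t\,x_t^\top\big(\Lambda_\tau^{-1}-\Lambda_{\tau'}^{-1}\big)x_t .
\end{aligned}$$
Sum this over the intervals. For fixed $t$, the quadratic forms from the intervals with $\tau>t$ telescope to at most $\|x_t\|_{\Lambda_t^{-1}}^2\le1$. The total is thus at most $2\sum_tq_t$. Cauchy–Schwarz and (C.4) now give
$$\sum_{k\in\mathcal R}\big\|\Lambda_{\tau(k)}^{-1}\phi_k\big\|_{N_{\tau(k)}}\le2\sqrt{L\sum_tq_t}. \tag{C.6}$$

By (C.3), (C.5) and (C.6), the sum in the lemma is at most
$$L+70L\sqrt{\sum_tq_t}+15L\beta_{K+1}+\varepsilon K.$$
Substituting $\beta_{K+1}$ from (7) completes the proof. ∎

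## D REGRET AND MEMORY GUARANTEES

*Proof of Lemma 4.* We use backward induction on $h$. The claim for $V$ is trivial at step $H+1$. Let $a=\pi_{k,h}(s)$. For every $\theta\in\mathcal C_k$,
$$Q_{h,\theta}(s,a)-V_h^{\pi_k}(s)=-\mathcal E_{h,\theta}(s,a)+\mathbb E\big[(V_{h+1,\theta}-V_{h+1}^{\pi_k})(s')\mid s,a\big].$$
The absolute value of the right side is at most
$$b_{k,h}(s,a)+\mathbb E[W_{k,h+1}(s')\mid s,a]=W_{k,h}(s).$$
This proves the first claim. Let $\tilde\theta\in\mathcal C_k$ attain the maximum in (10). Then
$$Q_{h,\theta}(s,a)\le V_{h,\theta}(s)\le Q_{h,\tilde\theta}(s,a).$$
Both ends lie within $W_{k,h}(s)$ of $V_h^{\pi_k}(s)$, which proves the second claim. ∎

*Proof of Theorem 1.* Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes, their coins and $s_{k,1}$. Define
$$B=\sum_{k,h}b_{k,h}(s_{k,h},a_{k,h}),\qquad\rho_k=W_{k,1}(s_{k,1})=\mathbb E_k\sum_hb_{k,h}(s_{k,h},a_{k,h}),\qquad\rho=\sum_k\rho_k .$$
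Also let
$$\eta_{k,h}=r_{k,h}+V^*_{h+1}(s_{k,h+1})-Q_h^*(s_{k,h},a_{k,h})\in[-1,1].$$

*The good event.* We apply Proposition A.1 a total of $2H+3$ times, obtaining
$$\sum_kI_{k,h}\le2\sum_kp_{k,h}+\ell\qquad\text{for each }h, \tag{D.1}$$
$$\sum_k\zeta_{k,h}\le2\sum_k\mathbb E_k\zeta_{k,h}+4\ell\qquad\text{for each }h, \tag{D.2}$$
$$\rho\le2B+6H\ell, \tag{D.3}$$
$$\sum_{k,h}\eta_{k,h}^2\le2\mathbb V_K+\ell, \tag{D.4}$$
$$\mathbb V_K\le4\sum_kV_1^*(s_{k,1})+H\ell. \tag{D.5}$$
In (D.1) we condition on everything before each coin, and in (D.4) on everything before each transition. The other three use $\mathbb E_k$, with per-episode ranges $4$, $3H$ and $H$, respectively. Inequality (D.5) also uses Proposition A.3.

The total failure probability, including that of Lemma 1, is at most $(2H+3)n_0^{-6}+\delta/4\le\delta$. We work on the event that all these statements hold. Part 2 of the theorem is (D.5).

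*Memory.* Fix $h$. We have $p_k\le\zeta_k/(2U_k)$ and $U_{k+1}/U_k=1+\zeta_k/(mU_k)\le2$. Since $z\le\log_2(1+z)$ on $[0,1]$,
$$\sum_kp_k\le\frac m2\log_2U_{K+1}\le\frac m2\log_2(2K)\le\frac{m\ell}{12}.$$
By (D.1), the buffer of step $h$ has size
$$\sum_kI_{k,h}\le\frac{m\ell}6+\ell\le\frac{m\ell}2. \tag{D.6}$$
The $H$ buffers thus hold $O(d^2H^3\ell^4)$ transitions. By (C.2), each step records at most $L/3$ tests, and each record contains $O(d^2)$ numbers. The policy changes only when a test is recorded. This proves part 3.

*Regret and disagreement.* By (1) and Lemma 4 applied to $\theta^\circ$,
$$\mathrm{Reg}_K\le\rho+H\varepsilon K. \tag{D.7}$$
Lemma 4 also shows that, for every $\theta\in\mathcal C_k$,
$$\Big|e_{k,h}(\theta)-\big(r_{k,h}+V_{h+1}^{\pi_k}(s_{k,h+1})-V_h^{\pi_k}(s_{k,h})\big)\Big|\le W_{k,h}(s_{k,h})+W_{k,h+1}(s_{k,h+1}).$$
So $\zeta_{k,h}$ is at most twice the right side. The hypothesis of Lemma 4 is determined before episode $k$, so we may apply $\mathbb E_k$ to this inequality. Each of the two terms on the right has conditional mean at most $\rho_k$. Hence $\mathbb E_k\zeta_{k,h}\le4\rho_k$, and (D.2) gives
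$$U_{K+1,h}\le1+\frac{8\rho+4\ell}m\le2+\frac{8\rho}m\qquad\text{for each }h. \tag{D.8}$$

*The squared errors.* Fix $h$ and write $U=U_{K+1,h}$. Since $\theta^\circ\in\mathcal C_k$, we have $|y_k-e_k(\theta^\circ)|\le\zeta_k$. By (1), $|e_k(\theta^\circ)-\eta_k|\le2H\varepsilon$. Using $\zeta_k^2\le4\zeta_k$, we obtain
$$y_k^2\le3\eta_k^2+12H^2\varepsilon^2+12\zeta_k .$$
Combine this with (5), (D.6) and $\sum_k\zeta_k\le mU$:
$$\sum_kq_k\le6\sum_k\eta_k^2+24H^2\varepsilon^2K+24mU+16m\ell U^2 .$$
Since $\ell\ge12$ and $U\ge1$, the last two terms total at most $18m\ell U^2$. Therefore
$$\sqrt{\sum_kq_k}\le\sqrt{6\sum_k\eta_k^2}+5H\varepsilon\sqrt K+5U\sqrt{m\ell}. \tag{D.9}$$

*Solving for $\rho$.* Insert (D.9) into Lemma 2 and sum over $h$. By Cauchy–Schwarz, (D.4) and (D.8),
$$B\le\Psi+H\big(350L\sqrt{m\ell}+2206L^2\big)\Big(2+\frac{8\rho}m\Big),$$
where
$$\Psi=70L\sqrt{6H(2\mathbb V_K+\ell)}+350LH^2\varepsilon\sqrt K+16\ell\sqrt d\,H\varepsilon K .$$
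The choice of $m$ in (2) gives $HL\sqrt{m\ell}=2^{-15}m$ and $HL^2\le2^{-30}m$. Hence
$$H\big(350L\sqrt{m\ell}+2206L^2\big)\le\frac m{64},\qquad\text{and so}\qquad B\le\Psi+\frac m{32}+\frac\rho8 .$$
By (D.3), $\rho\le2\Psi+m/16+\rho/4+6H\ell$. As $\rho$ is finite, this implies
$$\rho\le3\Psi+m. \tag{D.10}$$

If $K\ge dH^2$, then $LH^2\varepsilon\sqrt K\le\ell\sqrt d\,H\varepsilon K$. Part 1 then follows from (D.7), (D.10) and $m=2^{30}d^2H^2\ell^3$. If $K<dH^2$, it follows from $\mathrm{Reg}_K\le K$. ∎

*Proof of Corollary 1.* Take $\delta=1/K$. The failure event contributes at most $1$ to the expected regret, so Theorem 1 bounds the expected regret by $\tilde O(d\sqrt{HK}+d^2H^2)$. For $K\ge d^2H^3$, the second term is at most the first. The matching lower bound is the one quoted in Section 4.2, and the memory bound is part 3 of Theorem 1. ∎
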